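# Error bounds nearly free of the transition rates for convergence and finite-state approximation of discounted continuous-time Markov decision processes with constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Constrained continuous-time Markov decision processes; Unbounded transition rates; Error bound; Finite approximation; Relative entropy

## Abstract

We compare two discounted continuous-time constrained Markov decision processes with states in $\mathbb R^d$, denumerable actions and bounded costs, under a common drift condition. The limit model has Lipschitz costs and jumps that are Lipschitz in a coupling sense, and the discount rate exceeds their rate of expansion. The approximating model needs no regularity in the state. Suppose that the generators agree within $\delta$ on test functions with $k$ derivatives at scale $\delta$, and that the other data agree within $\delta$. We prove that the sets of attainable cost vectors are then within $O(\delta\log^{4k+2}(\Lambda/\delta))$ of each other, where $\Lambda$ is the size of the transition rates. Under Slater's condition, so are the constrained optimal values. The bound is optimal up to the logarithm, and frequent jumps need not be small. It extends to limits driven by an arbitrary Lévy measure, with bounded Lipschitz coefficients and a large discount rate. For birth-and-death systems whose batch sizes are spread out at scale $h$, we obtain models with $O((h^{-1}\log h^{-1})^d)$ states and error $h^{1-2/k}$, up to logarithms.

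## 1. Introduction

A constrained Markov decision process (MDP) with infinitely many states is usually solved through a finite model and a linear program. The convergence of such models was studied in discrete time by Altman (1999) and Alvarez-Mena and Hernández-Lerma (2002). In continuous time it was studied by Prieto-Rumeau and Hernández-Lerma (2012) without constraints, and by Guo and Zhang (2014) with constraints and unbounded rates. Guo and Zhang also give an error bound for the truncation of a birth-and-death system. This leaves a general question: how large is the error when one model is replaced by another, and how does it depend on the transition rates?

The question matters most when the rates are large. Perturbation bounds in total variation or Wasserstein distance, such as those of Müller (1997) and Saldi (2019) in discrete time, charge an error to every transition. They therefore deteriorate like a power of the rates. Without control this loss is avoidable. Lindeberg's replacement argument needs only that the two generators nearly agree on smooth functions, however many jumps occur. With control the argument breaks down, because optimal policies and value functions are not smooth.

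Two kinds of results are available. Braverman, Gurvich, and Huang (2020), Zhang and Gurvich (2020) and Abeille, Bouchard, and Croissant (2022) match the first two moments of the jumps. Their bounds rely on the smoothness of the solution of a second-order differential equation. Without smoothness, the method of Krylov (2000) gives one of the two inequalities at the natural order. For the other, one must either assume that the approximating model is itself regular in the state, or accept a smaller exponent; see Barles and Jakobsen (2005, 2007). These methods were carried over to jump-diffusions by Jakobsen, Karlsen, and La Chioma (2008) and Biswas, Jakobsen, and Karlsen (2010).

This paper proves both inequalities at the natural order, up to a logarithm, for controlled jump processes with a Lipschitz limit model. The jumps of the two models may occur at many scales at once, and their laws may be mutually singular. The approximating rates may depend on the state in any measurable way. The price, compared with Guo and Zhang (2014), is a Euclidean state space, Lipschitz assumptions on the limit, bounded costs and denumerable actions.

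The proof replaces a value function by an envelope, defined by maximizing over probability measures with an entropy penalty. Each maximizer supplies a smooth function that touches the value function on the support of the measure. We show that these functions can be glued together along an arbitrary jump measure, at an exponentially small cost per jump. This is the new step. We borrow the doubling of variables (Crandall, Ishii, & Lions, 1992), sup- and inf-convolutions (Lasry & Lions, 1986), and couplings of jump measures (Chen, 2004). Entropy penalties appear in comparison principles in Feng and Katsoulakis (2009), and our exponential tilts resemble those of Eldan (2013).

Section 2 describes the models, and Section 3 states the main results. Section 4 applies them to finite-state approximation. The lemmas are in Section 5 and the proofs of the theorems in Section 6. Section 7 concludes.

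## 2. The models

**Notation.** We write $\mu(f)=\int f\,d\mu$, and $W_1$ for the Wasserstein distance. Derivatives carry operator norms, and $\|\cdot\|$ is the supremum norm unless a subscript is shown. Fix an integer $k\ge2$. For $0<\delta\le1$, let
$$\mathcal T(\delta):=\{\chi\in C^k(\mathbb R^d):\ \|\chi\|\le1,\ \|D^i\chi\|\le\delta^{1-i}\ \text{for }1\le i\le k\}.$$

For $n\in\mathbb N\cup\{\infty\}$, consider
$$\mathcal M_n:=\{S_n,\ A,\ q_n(\cdot|x,a),\ c_n^0,\ (c_n^l,\beta_n^l,\ 1\le l\le p),\ \gamma_n\}.$$
The state spaces $S_n\subseteq S_\infty$ are Borel subsets of $\mathbb R^d$; in particular they may be finite or denumerable. The action set $A$ is finite or denumerable. The rates $q_n$ are conservative and measurable, the costs $c_n^l(x,a)$ are measurable, the $\beta_n^l$ are the constraint levels, and $\gamma_n$ is the initial distribution.

Let $m_n(x,a,d\xi):=q_n(x+d\xi|x,a)$, $\xi\ne0$, be the *jump measure*. The generator is
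$$Q_n^au(x):=\int[u(x+\xi)-u(x)]\,m_n(x,a,d\xi).$$

A policy $\pi$ may be randomized and may depend on the history and on an initial random number. For a discount rate $\alpha>0$, put
$$J_n^l(\pi):=E^\pi_{\gamma_n}\int_0^\infty e^{-\alpha t}c_n^l(x_t,a_t)\,dt,\qquad \mathcal J_n:=\{(J_n^0(\pi),\dots,J_n^p(\pi)):\pi\text{ a policy}\}.$$
Initial randomization makes $\mathcal J_n$ convex. A policy is *feasible* if $J_n^l(\pi)\le\beta_n^l$ for $1\le l\le p$. The optimal value $V_n^*$ is the infimum of $J_n^0$ over feasible policies.

**Assumption 2.1.** There are a function $\omega:\mathbb R^d\to[1,\infty)$ and constants $L\ge1$, $0<\rho<\alpha$ and $\Lambda_n\ge1$ such that, for all $n$, $x\in S_n$ and $a\in A$:

(a) $Q_n^a\omega(x)\le\rho\,\omega(x)$ and $m_n(x,a,\mathbb R^d)\le\Lambda_n\omega(x)$;

(b) $\omega(z)\le(1+L|z-z'|)\,\omega(z')$ whenever $|z-z'|\le1$;

(c) $|c_n^l|\le L$ for all $l$, and $\gamma_n(\omega)\le L$.

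Part (a) is the usual drift condition, except that $\Lambda_n$ need not be bounded in $n$. It implies that the processes are nonexplosive and have finitely many expected jumps in bounded time; see Guo and Song (2011). For bounded rates one may take $\omega\equiv1$.

**Assumption 2.2.** The functions $c_\infty^l(\cdot,a)$ are $L$-Lipschitz. For all $a\in A$ and $x,y\in S_\infty$ with $r:=|x-y|>0$, there is a measure $\Gamma(d\xi,d\xi')$, with no mass at $(0,0)$, whose marginals equal $m_\infty(x,a,\cdot)$ and $m_\infty(y,a,\cdot)$ off the origin. With $\Delta:=\xi-\xi'$, it satisfies

(a) $\displaystyle\Big|\int\Delta\,d\Gamma\Big|+\int\min\{|\Delta|^2/r,\ |\Delta|\}\,d\Gamma\le Lr$;

(b) $\displaystyle\int(|x-y+\Delta|-r)\,d\Gamma\le\rho r$.

Part (a) covers jump sizes that are Lipschitz in mean square and have a Lipschitz mean. It also covers Lipschitz intensities, such as the linear rates of a population model. Part (b) says that discounting dominates the expansion of distances. It follows from (a) if $2L\le\rho$.

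**Assumption 2.3.** For each $n\in\mathbb N$ there is $\delta_n\in(0,1]$ such that, for all $x\in S_n$, $a\in A$ and $\chi\in\mathcal T(\delta_n)$,
$$|Q_n^a\chi(x)-Q_\infty^a\chi(x)|\le L\delta_n\,\omega(x).\tag{2.1}$$
Moreover, $|c_n^l-c_\infty^l|\le L\delta_n\omega$ on $S_n\times A$, $|\beta_n^l-\beta_\infty^l|\le L\delta_n$, and $W_1(\gamma_n,\gamma_\infty)\le L\delta_n$.

For example, if $|Q_n^a\chi-Q_\infty^a\chi|\le e_n\|D^k\chi\|$ with $0<e_n\le 1$, then (2.1) holds with $\delta_n=e_n^{1/k}$.

## 3. Main results

Put
$$\varepsilon_n:=\delta_n\Big(1+\log\frac{\Lambda_n+\Lambda_\infty}{\delta_n}\Big)^{4k+2}.$$
For $\lambda\in\mathbb R^{p+1}$ with $\sum_l|\lambda_l|=1$, let $u_n^\lambda(x)$ be the unconstrained optimal cost of $\mathcal M_n$, from the state $x$, for the cost rate $\sum_l\lambda_lc_n^l$. Distances in $\mathbb R^{p+1}$ are taken in the maximum norm.

**Theorem 3.1.** Under Assumptions 2.1–2.3, there is a constant $C$, depending only on $d,k,\alpha,\rho$ and $L$, such that:

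(a) $|u_n^\lambda-u_\infty^\lambda|\le C\varepsilon_n\omega$ on $S_n$, for every such $\lambda$;

(b) the Hausdorff distance between $\mathcal J_n$ and $\mathcal J_\infty$ is at most $C\varepsilon_n$.

**Theorem 3.2.** Suppose in addition that some policy of $\mathcal M_\infty$ satisfies $J_\infty^l\le\beta_\infty^l-\zeta$ for $1\le l\le p$, where $0<\zeta\le1$. There is a constant $C$ as above such that the following hold whenever $C\varepsilon_n\le\zeta$.

(a) $\mathcal M_n$ has a feasible policy, and $|V_n^*-V_\infty^*|\le C\varepsilon_n/\zeta$.

(b) For every feasible policy of either model, the other model has a feasible policy whose cost vector is within $C\varepsilon_n/\zeta$.

In particular, an optimal policy of one model corresponds to a feasible, $2C\varepsilon_n/\zeta$-optimal policy of the other. The order $\delta_n$ cannot be improved, even without control.

**Example 3.3.** On $\delta\mathbb Z$, let both models start at $0$ and jump by $j\delta$ at rate $2^{1-k}\binom kj$, where $0\le j\le k$. The limit model uses the even $j$ and the other model uses the odd $j$. The difference of the generators is a $k$th finite difference, so (2.1) holds with $\delta_n=\delta$. For the cost $\operatorname{dist}(x,2\delta\mathbb Z)$, the two values are $0$ and $\delta/(\alpha(\alpha+2))$.

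Because the rates enter only through a logarithm, the limit may also have infinitely many jumps. Consider
$$dY_t=b(Y_t,a_t)\,dt+\sigma(Y_t,a_t)\,dB_t+\int g(Y_{t-},a_t,z)\,\tilde N(dt,dz),\qquad Y_0\sim\gamma_\infty.\tag{3.1}$$
Here $B$ is a Brownian motion, and $\tilde N$ is a compensated Poisson measure with any $\sigma$-finite intensity $\Pi$. Controls are predictable $A$-valued processes on arbitrary stochastic bases. Let $\mathcal L^a$ be the generator, and define $\mathcal J_\infty$ and $V_\infty^*$ as before.

**Theorem 3.4.** Suppose that $b$, $\sigma$, $g$ and the $c_\infty^l$ are bounded by $L$ and are $L$-Lipschitz in the state, where $\sigma$ carries the Frobenius norm and $g$ the norm of $L^2(\Pi)$. Let $\alpha>L+L^2$ and $k\ge3$. Suppose that $\mathcal M_n$ satisfies Assumption 2.1 with $\omega\equiv1$, and Assumption 2.3 with $\mathcal L^a$ in place of $Q_\infty^a$. Then Theorem 3.1(b) and, under its Slater condition, Theorem 3.2 hold for the limit (3.1), with $\Lambda_\infty$ omitted from $\varepsilon_n$.

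No nondegeneracy is required of $\sigma$ or $g$.

## 4. An application to finite-state approximation

Consider a $d$-dimensional birth-and-death system with batches. Its state space is $S_\infty=T^d$, where $T$ is $\mathbb R$ or a lattice in $\mathbb R$, and each transition changes one coordinate. Thus $m_\infty(x,a,\cdot)$ is a sum of $d$ measures $m^i(x,a,\cdot)$ carried by the axes. We suppose that these are supported in $[-1,1]$ and that
$$\Big|\int\xi\,dm^i\Big|+\int\xi^2\,dm^i\le L.\tag{4.1}$$

Let $k\ge3$, and let $1/h$ be an odd integer. Partition $[-1,1]$ into intervals of length $2h$, and let $I_0$ be the one centered at $0$. For a measure $m$, the *weight* of an interval $I\neq I_0$ is $m(I)$. The weight of $I_0$ is
$$h^{-1}\Big|\int_{I_0}\xi\,dm\Big|+h^{-2}\int_{I_0}\xi^2\,dm .$$
Call $m$ *$\vartheta$-spread at scale $h$* if, for every interval, each of its $2k$ equal parts has mass at least $\vartheta$ times the weight of the interval. The zero measure qualifies, so any coordinate may be frozen by the state or the action.

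**Theorem 4.1.** Suppose that the system satisfies (4.1) and Assumption 2.2 with $0<\rho<\alpha$, that its costs are bounded by $L$, that its total rate is at most $\Lambda\ge1$, and that $\gamma_\infty$ is supported in the unit ball. Suppose that all the $m^i(x,a,\cdot)$ are $\vartheta$-spread at a scale $h\le h_0$.

There is $M=M(k,\vartheta)$ with the following property. Let $T_h\subseteq T$ be any two-sided infinite grid whose gaps lie in $[h/(2M),h/M]$. Then there is a model on at most $C(h^{-1}\log h^{-1})^d$ points of $T_h^d$, with the original costs and constraint levels, whose set of cost vectors is within
$$C\,h^{1-2/k}\big(1+\log(\Lambda/h)\big)^{4k+2}$$
of $\mathcal J_\infty$. Under Slater's condition, Theorem 3.2 applies with this bound. The constants $C$ and $h_0$ depend only on $d,k,\alpha,\rho,L$ and $\vartheta$.

The rates of the finite model solve small linear feasibility problems. When $A$ is finite, the model itself is solved by the linear program of Guo and Piunovskiy (2011).

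**Example 4.2 (heavy-tailed batches).** Let $T=\mathbb R$, $1<s<2$ and $0<z_0<1$. Let $\sigma_i(x,a)\in[0,1]$ be Lipschitz in $x$, uniformly in $a$. Let $m^i$ have the density
$$\sigma_i^s\,|\xi|^{-1-s}\quad\text{on }\ z_0\sigma_i\le|\xi|\le1 .$$
The total rate is $O(z_0^{-s})$, and (4.1) holds. For every $k$, the measures are $\vartheta(k,s)$-spread at every scale $h\ge2kz_0$.

To check Assumption 2.2, write the jump as $\sigma_iz\,1_{\{|\sigma_iz|\le1\}}$, where $z$ has intensity $|z|^{-1-s}1_{\{|z|\ge z_0\}}$, and use the same $z$ at $x$ and $y$. By symmetry, $\int\Delta\,d\Gamma=0$. Where neither jump is cut off, the integrand in (a) is at most $Cr\min\{z^2,|z|\}$, which is integrable. Exactly one jump is cut off on a set of measure at most $C|\sigma_i(x,a)^s-\sigma_i(y,a)^s|\le Cr$, and there $|\Delta|\le1$. So (a) holds, and (b) holds for large $\alpha$.

For such $\alpha$ and for costs as in Theorem 4.1, the error is $h^{1-2/k}$ up to logarithms, for every fixed $k$. By comparison, rounding each jump randomly to the grid adds a variance of order $h^{2-s}$ per unit time. This displaces the state by an amount of order $h^{1-s/2}$, an exponent that tends to $0$ as $s\to2$.

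## 5. Technical preliminaries

**Lemma 5.1.** Under Assumption 2.1, $u_n:=u_n^\lambda$ is measurable and bounded by $B:=L/\alpha$. With $c_n:=\sum_l\lambda_lc_n^l$,
$$\alpha u_n(x)=\inf_{a\in A}\{c_n(x,a)+Q_n^au_n(x)\},\qquad \inf_{j\in\mathcal J_n}\lambda\cdot j=\gamma_n(u_n).\tag{5.1}$$
Under Assumption 2.2 as well, $u_\infty$ is Lipschitz with constant $L_1:=L/(\alpha-\rho)$.

*Proof.* The first part is standard. Iterate the monotone map
$$u\mapsto\inf_a\frac{c_n(x,a)+\int u(x+\xi)\,m_n(x,a,d\xi)}{\alpha+m_n(x,a,\mathbb R^d)}$$
from the constant $B$. The iterates decrease to a measurable fixed point bounded by $B$. It solves the equation in (5.1), because the rates at $x$ are bounded in $a$. Dynkin's formula and nearly minimizing selectors identify it with the optimal cost, for any initial distribution.

For the second part, fix $\theta>0$ and suppose that
$$u_\infty(x)-u_\infty(y)-L_1|x-y|-\theta(\omega(x)+\omega(y))$$
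has a positive supremum $M$. Choose $(x,y)$ where it exceeds $M-\theta'>0$. Then $x\neq y$ and $\omega(x)+\omega(y)\le2B/\theta$. Choose $a$ within $\theta'$ of the infimum in (5.1) at $y$. Subtract the inequalities at $x$ and $y$, and integrate the near-maximality against $\Gamma$. By Assumptions 2.1(a) and 2.2(b),
$$\alpha(u_\infty(x)-u_\infty(y))\le(L+\rho L_1)|x-y|+\rho\theta(\omega(x)+\omega(y))+\theta'(1+2B\Lambda_\infty/\theta).$$
Since $L+\rho L_1=\alpha L_1$, letting $\theta'\to0$ gives $M\le0$, a contradiction. Now let $\theta\to0$. ∎

The next lemma is the core of the paper.

**Lemma 5.2.** Let $U$ be bounded and $K$-Lipschitz on $\mathbb R^d$, and let $0<\delta\le1$. There are a continuous function $w$, probability measures $\mu_y$ and smooth functions $\psi_y$, for $y\in\mathbb R^d$, with the following properties. The constants $C$ and $R_0$ depend only on $d,k,K$. In (c) and (d), $R\ge R_0$ and $\tau:=e^{-R^2/12}$.

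(a) $|w-U|\le C\delta$; $\psi_y\ge U$, with equality $\mu_y$-a.e.; and $\int e^{|x-y|^2/(8\delta^2)}\mu_y(dx)\le C$.

(b) With $z:=|x-y|/\delta$, we have $\psi_y(x)-U(x)\le C\delta(1+z^2)$ and $|D^i\psi_y(x)|\le C\delta^{1-i}(1+z)$ for $1\le i\le k$.

(c) If $|\eta|\le\delta R^{-8}$, then
$$\int[\psi_y(x+\eta)-U(x)]\,\mu_y(dx)\le w(y+\eta)-w(y)+\delta\tau .$$

(d) If $m$ is a probability measure carried by the ball of radius $\delta R^{-8}$ about its barycenter $\bar\xi$, then
$$\iint[\psi_{y+\bar\xi}(x+\xi)-U(x)]\,m(d\xi)\,\mu_y(dx)\le\int[w(y+\xi)-w(y)]\,m(d\xi)+\delta\tau .$$

*Proof.* Replacing $U$ by $U(\delta\,\cdot)/\delta$, we may take $\delta=1$. Let $\varphi$ be the standard Gaussian density, let $G_y$ be the density of $N(y,3I)$, and let $H$ denote relative entropy. Define
$$w(y):=\max_\mu\{\mu(U)-H(\mu*\varphi\,|\,G_y)\},\tag{5.2}$$
where $\mu$ ranges over the probability measures with finite second moment. By translation, $w$ is $K$-Lipschitz. Except in Step 4 we take $y=0$.

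*Step 1: the maximizer.* Comparison with $N(0,6I)$ gives $H(\mu*\varphi|G_0)\ge\mu(|x|^2)/12-C$. The point mass at $0$ gives $w(0)\ge U(0)-C$. Tightness and lower semicontinuity of $H$ therefore yield a maximizer $\mu=\mu_0$. Moreover, $\mu(|x|^2)\le C$ and $|w(0)-U(0)|\le C$. Put
$$\nu:=\mu*\varphi,\qquad f:=\log(\nu/G_0),\qquad\psi_0:=w(0)+\varphi*f .$$
Jensen's inequality gives $\nu(z)\ge e^{-C(1+|z|^2)}$, and clearly $\nu\le\varphi(0)$. Since $\varphi(z-x)$ decreases in $|z-x|$, Chebyshev's association inequality gives $|\nabla\nu(z)|\le\nu(z)\int|z-x|\,\mu(dx)$. Hence
$$|f(z)|\le C(1+|z|^2),\qquad|\nabla f(z)|+|\nabla\log\nu(z)|\le C(1+|z|).\tag{5.3}$$
This proves (b).

Differentiating (5.2) at $t=0+$ along $(1-t)\mu+t\delta_x$ gives $U(x)\le\psi_0(x)$. Since $\mu(\psi_0)=w(0)+H(\nu|G_0)=\mu(U)$, equality holds $\mu$-a.e. At a point of equality,
$$C+K|x|\ \ge\ \varphi*f(x)\ \ge\ \log\mu(\{x':|x'-x|\le1\})+|x|^2/6-C .$$
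Summing over cubes of diameter $1$ gives $\mu(e^{|x|^2/8})\le C$, which completes (a). It follows that
$$\nu(z)\le Ce^{-|z|^2/10}.\tag{5.4}$$

*Step 2: small shifts are almost linear.* Let $0<|\eta|\le R^{-8}$ and $\tau_0:=e^{-R^2/11}$. Write $\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$. Define
$$F_\eta:=\eta\cdot\nabla f-\nu(\eta\cdot\nabla f),\qquad h_t:=f(\cdot+t\eta)-f,\qquad\tilde h_t:=h_t-\nu(h_t).$$
We claim that
$$\|\tilde h_t-tF_\eta\|_\nu\le CR^{-1}\|F_\eta\|_\nu+C\sqrt{\tau_0},\qquad0\le t\le3/2.\tag{5.5}$$

Fix $|z|\le R$ and put $e:=\eta/|\eta|$. Let $E_z$ be expectation for $X$ distributed as $\varphi(z-x)\mu(dx)/\nu(z)$. Then $E_ze^{|X-z|^2/2}=\varphi(0)/\nu(z)\le e^{CR^2}$, so Jensen's inequality gives $E_ze^{|X-z|/R}\le C$. We have
$$\nabla f(z+te)=\frac{E_z[(X-z-te)\,e^{te\cdot(X-z)}]}{E_z\,e^{te\cdot(X-z)}}+\frac{z+te}3 .$$
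For complex $|t|\le4r$, where $r:=c/R$ and $c$ is small, the denominator is within $1/2$ of $1$ and the numerator is $O(R)$. Thus $\phi(t):=F_\eta(z+te)$ is holomorphic on this disc, and $|\phi|\le CR^{-7}\le1$ there.

The Taylor polynomial $P$ of $\phi$ of degree $j:=\lceil R^2\rceil$ is within $4^{-j}$ of $\phi$ on $[-r,r]$. Markov's inequality and the Legendre expansion give
$$\max_{[-r,r]}|P'|\le\frac{j^2}r\max_{[-r,r]}|P|\le\frac{j^2(j+1)}r\Big(\frac1{2r}\int_{-r}^rP^2\Big)^{1/2}.$$
The factor on the right is $O(R^7)$. Hence, for $|t|\le\frac32R^{-8}$,
$$|F_\eta(z+te)-F_\eta(z)|\le\frac CR\Big(\frac1{2r}\int_{-r}^rF_\eta(z+t'e)^2dt'\Big)^{1/2}+C4^{-j}.$$
By (5.3), $\nu(z)\le C\nu(z+t'e)$ for $|t'|\le r$. Square the last display and integrate against $\nu$ over $|z|\le R$. On $|z|>R$ use (5.3) and (5.4). This bounds $\|F_\eta(\cdot+t\eta)-F_\eta\|_\nu$ by the right side of (5.5), for $0\le t\le3/2$. Integrating in $t$ and centering proves the claim.

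We also need a Taylor estimate. Suppose that $\nu(h)=\nu(h')=0$ and $|h|,|h'|\le CR^{-8}(1+|z|)$. Splitting at $|z|=R$ and using (5.4), we get
$$\log\nu(e^h)=\tfrac12\|h\|_\nu^2+O(\mathcal E),\qquad\frac{\nu(e^hh')}{\nu(e^h)}=\langle h,h'\rangle+O(\mathcal E),\tag{5.6}$$
where $\mathcal E:=R^{-7}(\|h\|_\nu^2+\|h'\|_\nu^2)+\tau_0$. By (5.3), the functions $\tilde h_t$ satisfy the growth condition.

*Step 3: a tilt in place of a translation.* Let $\mu^\eta$ be the probability measure proportional to $e^{\eta\cdot x/2}\mu(dx)$. Completing the square shows that $\mu^\eta*\varphi(z)$ is proportional to $e^{\eta\cdot z/2}\nu(z+\eta/2)$. Consequently
$$\tilde\nu:=(\mu^\eta*\varphi)(\cdot+\eta)=\nu\,e^{h_{3/2}}/\nu(e^{h_{3/2}}).$$
Since $\mu^\eta\ll\mu$, we have $U=\psi_0$ $\mu^\eta$-a.e. Therefore
$$\mu^\eta(U)=w(0)+\tilde\nu(f+h_1),\qquad H(\mu^\eta*\varphi\,|\,G_\eta)=\tilde\nu(f+h_{3/2})-\log\nu(e^{h_{3/2}}).$$
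Using $\mu^\eta$ as a competitor in (5.2) at the point $\eta$ gives
$$w(\eta)-w(0)\ge\nu(h_1)+\log\nu(e^{\tilde h_{3/2}})-\frac{\nu\big(e^{\tilde h_{3/2}}(\tilde h_{3/2}-\tilde h_1)\big)}{\nu(e^{\tilde h_{3/2}})} .$$
By (5.5) and (5.6), the last two terms have the main part $(\frac98-\frac34)\|F_\eta\|_\nu^2$. The error is $O(R^{-1}\|F_\eta\|_\nu^2+\sqrt{\tau_0}\,\|F_\eta\|_\nu+\tau_0)$. So, for $R\ge R_0$,
$$w(\eta)-w(0)\ge\nu(f(\cdot+\eta)-f)+\tfrac14\|F_\eta\|_\nu^2-C\tau_0.\tag{5.7}$$
The first term on the right is the left side of (c). This proves (c).

*Step 4: proof of (d).* Translate so that $y+\bar\xi=0$, and keep $\nu$ and $f$ for the point $0$. Let $m'$ be the law of $\eta=\xi-\bar\xi$, and put $\bar h:=\int[f(\cdot+\eta)-f]\,m'(d\eta)$. Let $\nu':=(\mu_y*\varphi)(\cdot+y)$. Since $\mu_y(U)=w(y)+H(\nu'|G_0)$, the left side of (d) equals
$$w(0)-w(y)+\nu'(f+\bar h)-H(\nu'|G_0)\ \le\ w(0)-w(y)+\log\nu(e^{\bar h}),$$
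by the Gibbs variational inequality.

Because $m'$ has mean zero, $\int F_\eta\,m'(d\eta)=0$. Averaging (5.5) with $t=1$ therefore gives
$$\|\bar h-\nu(\bar h)\|_\nu^2\le CR^{-2}\int\|F_\eta\|_\nu^2\,m'(d\eta)+C\tau_0 .$$
By (5.6), and then by (5.7) averaged over $m'$,
$$\log\nu(e^{\bar h})\le\nu(\bar h)+CR^{-2}\int\|F_\eta\|_\nu^2\,m'(d\eta)+C\tau_0\le\int[w(\eta)-w(0)]\,m'(d\eta)+C\tau_0 .$$
Finally, $C\tau_0\le\tau$ for $R\ge R_0$. ∎

**Lemma 5.3.** In the setting of Lemma 5.2, suppose that $|U|\le B+1$. Let $N:=CR^{8k+2}$, where $C$ now also depends on $B$. Fix $y$ and a finite measure $m$ on $\mathbb R^d$, and put
$$Z:=\{x:\ |x-y|\le\delta R,\ \psi_y(x)=U(x)\}.$$
Then $\mu_y(Z)\ge1-\tau$. There are functions $\chi_x\in N\mathcal T(\delta)$, $x\in Z$, such that $\chi_x\ge U$, $\chi_x(x)=U(x)$ and
$$\int_Z\!\int[\chi_x(x+\xi)-\chi_x(x)]\,m(d\xi)\,\mu_y(dx)\le\int[w(y+\xi)-w(y)]\,m(d\xi)+C\tau\,m(\mathbb R^d).\tag{5.8}$$

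*Proof.* The bound on $\mu_y(Z)$ follows from Lemma 5.2(a), after increasing $R_0$.

Take a smooth partition of unity $\{\theta_j\}_{j\ge0}$ with bounded overlap, supported in cubes of diameter $\delta R^{-8}$. Choose it so that $\|D^i\theta_j\|\le C(R^8/\delta)^i$ and $\theta_0(0)=1$. Put $\xi_0:=0$. For $j\ne0$, let $\xi_j$ be the barycenter of $\theta_jm$, or any point of the cube if that measure is zero. For every $x\in\mathbb R^d$ define
$$\chi_x(x+\xi):=\sum_j\theta_j(\xi)\,\psi_{y+\xi_j}(x+\xi).$$
Then $\chi_x\ge U$ and $\chi_x(x)=\psi_y(x)$.

Let $x\in Z$. On the $j$th cube, $x+\xi$ is within $2\delta R$ of $y+\xi_j$. By Lemma 5.2(b), the functions $\psi_{y+\xi_j}$ that meet at a point are within $C\delta R^2$ of $U$, and hence of each other. Subtract one of them and apply Leibniz's rule. This gives $\|D^i\chi_x\|\le C\delta^{1-i}R^{8i+2}$ and $\|\chi_x\|\le CR^2$, so $\chi_x\in N\mathcal T(\delta)$.

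Apply Lemma 5.2(c) under $\theta_0m$, and Lemma 5.2(d) to each normalized $\theta_jm$, $j\neq0$. Summing with the masses as weights gives (5.8), with $\mathbb R^d$ in place of $Z$ and $U(x)$ in place of $\chi_x(x)$. Since $\chi_x(x+\xi)-U(x)\ge-2(B+1)$ for all $x$ and $\xi$, discarding the complement of $Z$ costs at most $C\tau\,m(\mathbb R^d)$. ∎

The last lemma is a variant of Tchakaloff's (1957) theorem with prescribed nodes.

**Lemma 5.4.** There is $M=M(k,\vartheta)$ with the following property. Let $m$ be $\vartheta$-spread at scale $h$, let $I$ be one of the intervals of Section 4, and let $X\subset I$ be a finite set within $h/M$ of every point of $I$. Then some nonnegative measure on $X$ has the same integrals as $m|_I$ for all polynomials of degree less than $k$. For $I=I_0$, this is asserted for the polynomials that vanish at $0$.

*Proof.* Normalize $I$ to $[-1,1]$ and its weight to $1$; zero weight is trivial. Suppose that the claim fails along a sequence $M\to\infty$. By Farkas' lemma there are admissible polynomials $P_M$ of norm $1$, nonnegative on $X_M$, with $\int_IP_M\,dm_M<0$. Along a subsequence, $P_M\to P$, where $P\neq0$ and $P\ge0$ on $I$.

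As $P$ has fewer than $k$ zeros, it is bounded below by some $c>0$ on one of the $2k$ parts. Hence $\int_IP\,dm_M\ge c\vartheta$. The normalization of the weight gives $\int_I(P_M-P)\,dm_M\to0$, a contradiction. ∎

## 6. Proofs of the main results

### 6.1. Proof of Theorem 3.1

Write $\delta:=\delta_n$ and $\Lambda:=\Lambda_n+\Lambda_\infty$. Label the models $\mathcal M_n$ and $\mathcal M_\infty$ as I and II, *in either order*. Let $u$ and $v$ be their value functions for the weights $\lambda$. It suffices to prove $u\le v+C\varepsilon_n\omega$ on $S_n$.

Put
$$K:=L_1+(L+1)(2B+2),\qquad R:=\max\{R_0,\sqrt{12\log(\Lambda/\delta)}\}.$$
Take $\tau$ and $N$ from Lemmas 5.2 and 5.3, so that $\tau\Lambda\le\delta$. We may assume that $\delta R^{8k+4}$ is smaller than any given constant, since otherwise $|u-v|\le2B$ already gives the result.

*Step 1: the envelope.* Let $s:=\delta/(2N)$ and
$$\kappa(z):=\min_{z'}\Big\{\frac{|z'|^2}{2s}+K|z-z'|\Big\}.$$
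The function $\kappa$ is nonnegative and $K$-Lipschitz, with $\kappa(0)=0$ and $\kappa(z)\ge K|z|-K^2s/2$. The minimizer satisfies $|z'|\le Ks$. Define
$$U(x):=\max\Big\{-B-1,\ \sup_{x'\in S_{\rm I}}[u(x')-\kappa(x-x')]\Big\}.$$
Then $U$ is $K$-Lipschitz, $|U|\le B+1$, and $U\ge u$ on $S_{\rm I}$. Let $w$ be given by Lemma 5.2.

We claim that $w\le v+K_1\delta\omega$ on $S_{\rm II}$, where $K_1:=C_1R^{8k+4}$ and $C_1$ is chosen below. No constant $C$ will depend on $C_1$. Since $u\le w+C\delta$ on $S_{\rm I}$, the claim proves (a).

Suppose that the claim is false. Choose $y\in S_{\rm II}$ at which $w-v-K_1\delta\omega$ is positive and within $\tau$ of its supremum. In particular,
$$K_1\delta\,\omega(y)\le2B+1.\tag{6.1}$$
Choose $a$ within $\tau$ of the infimum in (5.1) for $v(y)$, and put $m:=m_{\rm II}(y,a,\cdot)$. Near-maximality and the drift condition give
$$\int[w(y+\xi)-w(y)]\,m(d\xi)\le\alpha v(y)-c_{\rm II}(y,a)+(\rho K_1+2)\,\delta\,\omega(y).\tag{6.2}$$
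Apply Lemma 5.3 to $y$ and $m$. Fix $x\in Z$ and write $\chi:=\chi_x$.

*Step 2: a nearby state of model I.* We have $U(x)\ge w(y)-C\delta R>-B-1$. Hence some $x'\in S_{\rm I}$ satisfies
$$u(x')-\kappa(x-x')\ge U(x)-\tau.\tag{6.3}$$
With $r:=|x'-y|$, this implies
$$Kr\le u(x')-U(y)+C\delta R.\tag{6.4}$$
In particular $r\le1$, so $\omega(x')\le C\omega(y)$.

If model I is the limit, then $y\in S_{\rm I}$, and $u(x')-U(y)\le u(x')-u(y)\le L_1r$. If model II is the limit, then $x'\in S_{\rm II}$. Near-maximality at $y$, Assumption 2.1(b) and (6.1) then give
$$u(x')-U(y)\le w(x')-w(y)+C\delta\le(L_1+L(2B+1))\,r+C\delta .$$
In both cases, (6.4) and the choice of $K$ yield $r\le C\delta R$.

*Step 3: a test function at $x'$.* Choose $x''$ such that
$$\kappa(x-x')=\frac{|x''-x'|^2}{2s}+K|x-x''|,\qquad|x''-x'|\le Ks .$$
Define
$$\hat\chi(z):=K|x-x''|+\min_{z'}\Big\{\chi(z'+x-x'')+\frac{|z'-z|^2}{2s}\Big\}.$$
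The definitions of $U$ and $\kappa$, together with $\chi\ge U$, show that $\hat\chi\ge u$ on $S_{\rm I}$. Taking $z'=x''$ and using (6.3), we obtain
$$u(x')\le\hat\chi(x')\le\chi(x)+\kappa(x-x')\le u(x')+\tau.\tag{6.5}$$

Since $s\|D^2\chi\|\le1/2$, the map $\mathrm{id}+s\nabla\chi$ is a diffeomorphism. Up to a translation, $\nabla\hat\chi=\nabla\chi\circ(\mathrm{id}+s\nabla\chi)^{-1}$. When lengths are measured in units of $\delta$, the derivatives of $s\nabla\chi$ of orders $1,\dots,k-1$ are at most $1/2$. The chain rule therefore shows that $\hat\chi-K|x-x''|\in CN\mathcal T(\delta)$.

By (5.1) and (6.5),
$$\alpha u(x')\le c_{\rm I}(x',a)+Q^a_{\rm I}\hat\chi(x')+\delta\omega(x').$$
If model I is $\mathcal M_n$, apply (2.1) at $x'$. In either order of the models, the bound on $r$ and the assumptions on the costs give
$$\alpha u(x')\le c_{\rm II}(y,a)+Q_\infty^a\hat\chi(x')+CN\delta\,\omega(y).\tag{6.6}$$

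*Step 4: moving the jump measure from $x'$ to $y$.* Let $\Delta:=\xi-\xi'$ and $b':=(x'-x'')/s$, so that $|b'|\le K$. Take $z'=x''+\xi'$ in the definition of $\hat\chi(x'+\xi)$. By (6.5),
$$\hat\chi(x'+\xi)-\hat\chi(x')\le\chi(x+\xi')-\chi(x)+b'\cdot\Delta+\frac{|\Delta|^2}{2s}+\tau .$$
We may also use this inequality with $\xi=\xi'$ and then the Lipschitz bound on $\hat\chi$. So the quadratic term can be replaced by $CN\min\{|\Delta|^2/\delta,|\Delta|\}$.

Integrate against the coupling $\Gamma$ of Assumption 2.2 for $(x',y,a)$, or against the diagonal coupling if $x'=y$. Its mass is at most $C\Lambda\omega(y)$. Since $r\le C\delta R$,
$$Q_\infty^a\hat\chi(x')\le\int[\chi(x+\xi)-\chi(x)]\,m_\infty(y,a,d\xi)+CNR^2\delta\,\omega(y).$$
If model II is $\mathcal M_n$, apply (2.1) at $y$ to a translate of $\chi$. This replaces $m_\infty(y,a,\cdot)$ by $m$. Also $u(x')\ge w(y)-C\delta R$, by (6.3). Combining these facts with (6.6), we get, for every $x\in Z$,
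$$\alpha w(y)-c_{\rm II}(y,a)\le\int[\chi_x(x+\xi)-\chi_x(x)]\,m(d\xi)+CR^{8k+4}\delta\,\omega(y).\tag{6.7}$$

*Step 5: averaging.* Integrate (6.7) over $Z$ with respect to $\mu_y$. Its left side is bounded and $\mu_y(Z)\ge1-\tau$. By (5.8), (6.2) and $\tau\Lambda\le\delta$,
$$\alpha(w(y)-v(y))\le(\rho K_1+CR^{8k+4})\,\delta\,\omega(y).$$
With $C_1:=C/(\alpha-\rho)$, this says that $w(y)-v(y)\le K_1\delta\omega(y)$. That contradicts the choice of $y$, and (a) is proved.

For (b), part (a), Lemma 5.1 and the assumptions on $\gamma_n$ give
$$\Big|\inf_{j\in\mathcal J_n}\lambda\cdot j-\inf_{j\in\mathcal J_\infty}\lambda\cdot j\Big|\le C\varepsilon_n\gamma_n(\omega)+L_1W_1(\gamma_n,\gamma_\infty)\le C\varepsilon_n .$$
For bounded convex sets, the supremum of the left side over $\sum_l|\lambda_l|=1$ is the Hausdorff distance. ∎

### 6.2. Proof of Theorem 3.2

Let $e:=C\varepsilon_n$ exceed both the Hausdorff distance and $\max_l|\beta_n^l-\beta_\infty^l|$. Suppose that $t:=2e/\zeta\le1$. Let $j^*\in\mathcal J_\infty$ be the cost vector of the strictly feasible policy.

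If $j_n\in\mathcal J_n$ is feasible, choose $j\in\mathcal J_\infty$ within $e$ of it. Then $j^l\le\beta_\infty^l+2e$ for $l\ge1$, so $(1-t)j+tj^*$ is feasible for $\mathcal M_\infty$.

Conversely, if $j\in\mathcal J_\infty$ is feasible, then $(1-t)j+tj^*$ has slack at least $2e$ in every constraint. A point of $\mathcal J_n$ within $e$ of it is feasible for $\mathcal M_n$.

In both directions the cost vector moves by at most $e+2Bt$. This proves (b), and (a) follows. ∎

### 6.3. Proof of Theorem 3.4

For $\ell\ge2\alpha$, let $T$ be an independent exponential time with parameter $\alpha+\ell$. Let $Y^{x,a}$ solve (3.1) from $x$ with the constant action $a$. Define a model $\mathcal M^\ell$ on $\mathbb R^d$ that jumps at rate $\ell$ from $x$ to a point distributed as $Y_T^{x,a}$. Give it the costs $E\,c^l_\infty(Y_T^{x,a},a)$ and the initial distribution $\gamma_\infty$.

Equation (5.1) for $\mathcal M^\ell$ is exactly the Bellman equation of (3.1) when the action may change only at the times of an independent Poisson process of rate $\ell$. Every control is a limit in measure of step controls. Each switch of a step control can be postponed to the next Poisson time. By Gronwall's inequality, the scalarized optimal costs of $\mathcal M^\ell$ therefore converge to those of (3.1) as $\ell\to\infty$.

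Drive $Y^{x,a}$ and $Y^{y,a}$ by the same noise, and put $\rho_0:=L+L^2$. Itô's formula gives
$$E|Y_t^{x,a}-Y_t^{y,a}|^2\le e^{2\rho_0t}|x-y|^2.$$
Hence, in the notation of Assumption 2.2,
$$\ell|E\Delta|\le Cr,\qquad\ell E|\Delta|^2\le Cr^2,\qquad\ell\,(E|x-y+\Delta|-r)\le\frac{\ell\rho_0r}{\alpha+\ell-\rho_0}\le\rho_0r .$$
So $\mathcal M^\ell$ satisfies Assumptions 2.1 and 2.2 with $\omega\equiv1$, with rate bound $\ell$, and with other constants independent of $\ell$.

For $\chi\in\mathcal T(\delta)$ and $k\ge3$, the function $\mathcal L^a\chi$ is bounded by $C\delta^{-1}$ and is $C\delta^{-2}$-Lipschitz. By Dynkin's formula, the generator of $\mathcal M^\ell$ applied to $\chi$ equals
$$\frac{\ell}{\alpha+\ell}\,E\,\mathcal L^a\chi(Y_T^{x,a}).$$
Since $E|Y_T^{x,a}-x|\le C\ell^{-1/2}$, this is within $C\delta$ of $\mathcal L^a\chi(x)$ when $\ell\ge2\alpha\delta^{-6}$. The costs are then within $C\delta$ of the $c_\infty^l$ as well.

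Put $\delta^{(i)}:=2^{-i}\delta_n$ and $\ell_i:=2\alpha(\delta^{(i)})^{-6}$. Apply Theorem 3.1(b) to the pair $(\mathcal M_n,\mathcal M^{\ell_0})$ at scale $\delta_n$, and to each pair $(\mathcal M^{\ell_i},\mathcal M^{\ell_{i+1}})$ at scale $\delta^{(i)}$. The resulting bounds sum to at most $C\varepsilon_n$. Letting $i\to\infty$ in the support functions proves the Hausdorff bound. The proof of Theorem 3.2 uses only this bound and convexity. ∎

### 6.4. Proof of Theorem 4.1

Put $\delta:=h^{1-2/k}$, $\omega(x):=\exp(\theta\sqrt{1+|x|^2})$ and $r_h:=2\theta^{-1}\log(1/\delta)$, where $0<\theta\le1$ is fixed below. The state space of the finite model is $\{x\in T_h^d:|x|\le r_h+1\}$. It has the stated size. The initial distribution is obtained by moving each point to a nearest grid point.

Make the states with $|x|>r_h$ absorbing. At every other state, replace each $m^i(x,a,\cdot)$, interval by interval, by the measure of Lemma 5.4 on the nodes $(T_h-x_i)\cap I$. Discard any mass at $0$.

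The first two moments are preserved. So the new rates are at most $Ch^{-2}$, and both models satisfy (4.1). As the jumps have length at most $1$, Taylor's formula gives $Q^a\omega\le C\theta\omega$ in both models. We choose $\theta$ with $C\theta\le\rho$, and Assumption 2.1 follows.

Let $\chi\in\mathcal T(\delta)$ and $|x|\le r_h$. On each interval, expand $\chi$ to order $k-1$ about the center. The polynomial parts cancel. On every interval, including $I_0$, the remainder is at most $C\delta^{1-k}h^{k-2}\xi^2$. Hence the generators differ by at most
$$C\delta^{1-k}h^{k-2}=C\delta .$$
At an absorbing state, (4.1) gives $|Q_\infty^a\chi(x)|\le C/\delta\le C\delta\,\omega(x)$. Thus Assumption 2.3 holds after enlarging $L$, and Theorems 3.1 and 3.2 apply. ∎

## 7. Conclusion

For a Lipschitz limit model with a sufficiently large discount rate, agreement of the generators on smooth functions controls the whole constrained problem. The order of the error is the same as without control, up to a logarithm of the rates and the accuracy.

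Two points remain open. We do not know whether the logarithm is necessary. Also, the policy in Theorem 3.2(b) is obtained by convexity, and we do not claim that interpolating an optimal feedback of the finite model achieves the same bound.
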